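# Damped Newton Steps Are Optimal up to a Constant Factor for Regular Square Systems of Constraints in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider equality constraints $c(x)=0$ whose Jacobian is $L$-Lipschitz and has all singular values at least $\gamma$ on the whole space. Let $\|c(x_0)\|\le\beta$ and $\kappa=\beta L/\gamma^2$. Damped Newton methods reach the region of quadratic convergence in $O(\kappa)$ evaluations, and we show that the averaged nonmonotone trust region method of Yu and Yu does so too on the feasibility problem. Our main result is a matching lower bound with no logarithmic loss. For large $\kappa$ and sufficiently high dimension, every deterministic or randomized algorithm needs $\Omega(\kappa)$ evaluations to halve the residual. This holds for square systems, and it holds even if each evaluation returns derivatives of all orders. We also obtain the exact order of the complexity when a derivative of any fixed higher order is Lipschitz, and a lower bound for optimization from a feasible point with one degree of freedom.

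## 1. Introduction

We study the number of evaluations needed to solve

$$\min f(x)\quad\text{s.t.}\quad c(x)=0,\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth and $m\le n$.

Nonmonotone acceptance rules go back to Grippo, Lampariello and Lucidi [2]. Their usual justification is that a descent method may have to creep along a curved narrow valley [3]. Zhang and Hager [4] took an average of past function values as the reference value. Yu and Yu [1] applied this average to Fletcher's penalty function in a trust region method for (1), whose normal step is a damped Newton step as in [5]. They assumed a Jacobian of full rank and judged the method by its evaluation counts. This raises a question. When the constraints are regular everywhere, how many evaluations can be saved by leaving the valley, with this rule or with any other device?

With $\kappa$ as in the abstract, Nesterov [6] and Polyak and Tremba [7] proved that $O(\kappa)$ evaluations suffice to reach the region of quadratic convergence. The closest lower bound that we know is due to Yudin and Gasnikov [8, Theorem 18]. It has order $\kappa$ under the same rank condition, but it concerns a specified class of methods of Gauss–Newton type. The bounds in [9] also concern classes of methods. Bounds valid for arbitrary algorithms are known for gradients of strongly convex functions [10] and for monotone problems [11], where the structure allows acceleration.

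Square systems present a particular difficulty. A hard instance must be a global diffeomorphism with a uniformly Lipschitz inverse. Its Jacobian, which the algorithm sees in full, cannot vanish on the directions that are to stay hidden.

In this paper we prove that the complexity of square systems in high dimension is $\Theta(\kappa)$ (Theorem 9 and Corollary 10). Thus no acceptance rule, correction step, extrapolation or randomization improves the worst case of damped Newton steps by more than a constant factor. The lower bound also counts rounds of parallel evaluations, and it extends to every order of smoothness.

Revealing one hidden direction per query is a classical idea [12], and hidden paths were used for fixed point problems in [13]. The random choice of directions follows [14, 15], and our treatment of very large queries adapts an idea of [15]. The new ingredient is a way of joining two hard diffeomorphisms in series. It doubles the number of queries, while the losses in all the constants are summable.

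All norms are Euclidean unless marked otherwise. We write $A(x)=c'(x)^T$ and

$$\|D^iu(x)\|=\sup_{\|h\|=1}\|D^iu(x)[h,\dots,h]\|.$$

An *evaluation* at $x$ returns $c(x)$ and all derivatives of $c$ at $x$. The output of an algorithm counts as an evaluated point.

Section 2 recalls the algorithm, and Section 3 gives the upper bounds. Section 4 constructs the hard problems and proves the lower bound. Section 5 concludes.

## 2. Algorithm

We state the method of [1] for the feasibility problem $f\equiv0$. The multipliers and the Hessian of the Lagrangian then vanish, the tangential step can be taken to be zero, and the penalty parameter cancels. Subscripts denote values at $x_k$.

**Algorithm 1.**

*Step 0.* Choose $\Delta_0>0$, $\mu\in(0,1)$, $0<\tau_1<\tau_2<1\le\tau_3$ and $\eta_{\max}\in[0,1)$. Set $x_0=0$, $F_0=\|c_0\|^2$, $Q_0=1$ and $k=0$.

*Step 1.* If $c_k=0$, stop. Otherwise compute

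$$n_k=-A_k(A_k^TA_k)^{-1}c_k,\qquad \alpha_k=\min\{1,\Delta_k/\|n_k\|\},\qquad d_k=\alpha_kn_k.$$

*Step 2.* Set $x_{k+1}=x_k+d_k$ if

$$F_k-\|c(x_k+d_k)\|^2\ge\mu\,\alpha_k(2-\alpha_k)\|c_k\|^2.\tag{2}$$

Otherwise reject the step and set $x_{k+1}=x_k$.

*Step 3.* After a rejection choose $\Delta_{k+1}\in[\tau_1\|d_k\|,\tau_2\Delta_k]$. After an acceptance set $\Delta_{k+1}=\Delta_k$ if $\|d_k\|<\Delta_k$, and choose $\Delta_{k+1}\in[\Delta_k,\tau_3\Delta_k]$ otherwise.

*Step 4.* Choose $\eta_k\in[0,\eta_{\max}]$ and set

$$Q_{k+1}=\eta_kQ_k+1,\qquad F_{k+1}=\frac{\eta_kQ_kF_k+\|c_{k+1}\|^2}{Q_{k+1}}.$$

Increase $k$ and go to Step 1.

## 3. Global Convergence Rate

Fix an integer $\nu\ge1$. The case described in the introduction is $\nu=1$.

*Assumptions*

(A1) $\|c(0)\|\le\beta$.

(A2) $\|D^{\nu+1}c(x)\|\le L$ for all $x\in\mathbb R^n$.

(A3) The smallest singular value of $A(x)$ is at least $\gamma>0$ for all $x\in\mathbb R^n$.

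Define

$$\varepsilon_*=\gamma^{1+1/\nu}L^{-1/\nu},\qquad \kappa=\beta/\varepsilon_*.$$

The results of this section adapt the arguments of [6, 7].

**Lemma 2.** *Let (A1)–(A3) hold with $\nu=1$, and let $\Delta_0\ge\gamma/L$. Then $\|c_{k+1}\|^2\le F_{k+1}\le F_k$. Every step with $\|d_k\|\le\bar\Delta:=2(1-\mu)\gamma/L$ is accepted, and $\Delta_k\ge\Delta_*:=\min\{\gamma/L,\tau_1\bar\Delta\}$.*

*Proof.* By induction $\|c_{k+1}\|^2\le F_k$, and $F_{k+1}$ is a convex combination of these two numbers. Since $\|d_k\|\le\alpha_k\|c_k\|/\gamma$, a step with $\|d_k\|\le\bar\Delta$ satisfies

$$\|c(x_k+d_k)\|\le(1-\alpha_k)\|c_k\|+\tfrac L2\|d_k\|^2\le(1-\mu\alpha_k)\|c_k\|.$$

This implies (2). The bound on $\Delta_k$ follows from Step 3. □

**Theorem 3.** *Let (A1)–(A3) hold with $\nu=1$, and let $\gamma/L\le\Delta_0\le\beta/\gamma$. After $O(\kappa)$ iterations, Algorithm 1 has $\|c_k\|\le\varepsilon_*$ and $\|c_{k+1}\|\le\|c_k\|^2/(2\varepsilon_*)$. The implied constant depends only on $\mu,\tau_1,\tau_2,\tau_3$ and $\eta_{\max}$.*

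*Proof.* Put $e=\gamma\Delta_*\le\varepsilon_*$. Once $\|c_k\|\le e$, Lemma 2 shows that full steps are taken and accepted, and the quadratic estimate follows.

Before that, $\alpha_k\|c_k\|\ge e$. Put $F_{-1}=F_0$. Since $Q_k\le1/(1-\eta_{\max})$, an accepted step gives

$$F_k-F_{k+1}\ge(1-\eta_{\max})\mu e\|c_k\|,\qquad F_{k-1}-F_k\ge(1-\eta_{\max})\,e\,\big(\sqrt{F_{k-1}}-\|c_k\|\big).$$

Adding these inequalities yields $\sqrt{F_{k-1}}-\sqrt{F_{k+1}}\ge(1-\eta_{\max})\mu e/2$. Hence the number $N_a$ of accepted steps is $O(\kappa)$. The number $N_r$ of rejections satisfies $\Delta_*\le\Delta_0\tau_3^{N_a}\tau_2^{N_r}$, so it is also $O(\kappa)$. □

**Theorem 4.** *Under (A1)–(A3), a point with $\|c(x)\|\le\varepsilon_*$ can be found with at most $4\kappa+1$ evaluations, using derivatives up to order $\nu$.*

*Proof.* Let $t=(\gamma/(2L))^{1/\nu}$, so that $\varepsilon_*/2\le\gamma t<\varepsilon_*$. Suppose that $\|c(x)\|>\varepsilon_*$. The flow $\dot x=-A(A^TA)^{-1}c/\|c\|$ has speed at most $1/\gamma$ and reduces $\|c\|$ at unit rate. So the ball of radius $t$ about $x$ contains a point whose residual is smaller by $\gamma t$.

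On this ball the Taylor polynomial of degree $\nu$ has error at most $\gamma t/4$. A minimizer of its norm over the ball therefore reduces $\|c\|$ by at least $\gamma t/2\ge\varepsilon_*/4$. □

## 4. Hard Test Problems

The first component of a hard map measures progress, and the remaining components make the map invertible. We join two such maps by feeding their first components into a map of the plane.

Losing a constant factor at each doubling would spoil the exponent, and adding a constant amount of curvature would cost a logarithm. The plane map therefore acts rigidly on each input throughout the range where that input can be strongly curved. It distorts an input only before this range begins or after it ends, where the curvature will be geometrically small.

### Two maps of the plane

Fix a nondecreasing $C^\infty$ function $\vartheta$ with $\vartheta=0$ on $(-\infty,0]$ and $\vartheta(t)+\vartheta(1-t)=1$. Write $\vartheta_k(t)=\vartheta(t-k)$. An integral sign without limits denotes the primitive that vanishes near $-\infty$. The parameter $b$ is a large real number, and $C$ denotes constants that may depend on $\nu$ but not on $b$.

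For $(p,q)\in\mathbb R^2$ put

$$\rho(p)=1+\int_p^\infty(1-\vartheta_0),\qquad \zeta(q)=\int_q^\infty(1-\vartheta_{-5}),\qquad(\rho,\zeta)=r(\cos\varphi,\sin\varphi).$$

Let $h$ be a smooth function with

$$h'\ge1.1,\qquad h'=\Lambda\ \text{ on }(-\infty,r_0],\qquad h(r)=1.1\,r\ \text{ for }r\ge r_0+1.$$

The absolute constants $r_0\ge4$ and $\Lambda$ are chosen, in that order, in the proof of Lemma 6. Define the following functions of $p$:

$$R=\int\vartheta_{-2}(1-\vartheta_{b+3}),\qquad\chi=\vartheta_{-1},\qquad\psi=\tfrac\pi2\vartheta_{b+1},\qquad\hat p=\int\vartheta_{b+1},$$

$$(\tilde X,\tilde Y)=\sqrt b\int\vartheta_b\,(\cos\psi,-\sin\psi).$$

The functions of $q$ come in two types.

| | Type I | Type II |
|---|---|---|
| $\theta$ | $\frac\pi2(1-\vartheta_{-2})$ | $\frac\pi2(1-\vartheta_{-2}+\vartheta_1)$ |
| $\ell$ | $\sqrt b\,\vartheta_{-6}(1-\vartheta_1)$ | $\sqrt b\,\vartheta_{-6}(1-\vartheta_7)+\frac\pi2(b+5)\vartheta_1'$ |
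| $S$ | $\int\vartheta_{-4}(1-\vartheta_{b+3})$ | $\int\vartheta_{-4}(1-\vartheta_2)$ |
| $g'$ | $10^{-3}(1-\vartheta_1)+\vartheta_{b+1}$ | $10^{-3}$ |
| $\hat q$ | $\int\vartheta_{b+1}$ | $\int\vartheta_4$ |

Take $g(0)=0$, and put $(X,Y)=\int\ell\,(\sin\theta,\cos\theta)$ and $H=S\sin\psi+\vartheta_{-3}(q)\tilde X$. Let

$$M=\frac{\hat p\hat q}{1+\hat p+\hat q}\quad\text{(type I)},\qquad M=\vartheta_3(q)\,(3\sqrt b\,\chi-H)+\frac{10^{-2}\hat q^2}{\hat q+\rho}\quad\text{(type II)}.$$

The plane map $\Gamma=(a,y)$ is

$$\begin{aligned}a&=-h(r)+R\cos\theta+\chi X+H+M,\\ y&=g-10^{-3}\zeta\,(e^{3\varphi}-1)-R\sin\theta+Y+S\cos\psi+\tilde Y.\end{aligned}\tag{3}$$

Note that $0\le R\le b+5$ and $0\le\tilde X\le2\sqrt b$. In type II we have $0\le H\le3\sqrt b\,\chi$, so $H+M$ is nonnegative and nondecreasing in both variables, as it is in type I. Put $r_1=1.1(r_0+2)$.

**Lemma 5.** *The map $\Gamma$ has the following properties.*

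*(a) Its partial derivatives of orders $1,\dots,\nu+1$ are bounded by $Cb$.*

*(b) If $1\le p\le b$, then $\partial_p\Gamma=(\cos\theta,-\sin\theta)$. In type I, if $2\le q\le b$, then $\partial_q\Gamma=(\sin\psi,\cos\psi)$. If both statements apply, then $D\Gamma=I$.*

*(c) If $p\le b$ and $|q|<1$, then $a$ does not depend on $q$, and $y=y_0+(\sqrt b+1.001)\,q$ with a constant $y_0$.*

*(d) Where $a\le-r_1$, the function $a$ depends on $p$ only through $\rho$, and*

$$\|\nabla a\|\le1.12,\qquad|a_p|\le1.11\rho/r,\qquad|a|\le1.1\,r.$$

*Its partial derivatives of orders $2,\dots,\nu+1$ are bounded there by $C/r$. In type I it depends on $q$ only through $\zeta$ there, and $|a_q|\le1.11\zeta/r$.*

*(e) In type I there is $E\in[2b,2b+C\sqrt b]$ such that $a\ge E$ implies $p,q>b+1$. In type II there is $E\in[b,b+C\sqrt b]$ such that $a\ge E$ implies $q>4$. In type II, moreover, $a_p=0$ whenever $q>4$ and $p\ge1$.*

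*Proof.* Parts (a)–(c) follow by differentiating (3).

For (d), note that $a\ge-h(r)$, so $r\ge r_0+2$. Hence $p<-2$ or $q<-6$. Near such a point $a=-1.1r$ in type I, and $a=-1.1r+10^{-2}\hat q^2/(\hat q+\rho)$ in type II. If $\hat q>0$, then $r=\rho$. The bounds follow from homogeneity in $(\rho,\zeta,\hat q)$, because each of these three functions is bounded on the set where it is not affine.

For (e) in type I, we have $M=0$ unless $p,q>b+1$. Also $X\le5\sqrt b$ and $H\le b+7+2\sqrt b$. In type II, $R\cos\theta+\chi X\le b+5+14\sqrt b$, and $H+M\le3\sqrt b$ for $q\le4$. For $q>4$,

$$a=-h(\rho)+\chi\,(X+3\sqrt b)+10^{-2}\hat q^2/(\hat q+\rho),$$

which does not depend on $p\ge1$. □

We now speed up the inputs on certain ranges. Let $\omega_1=\vartheta_b$. Let $\omega_2=\vartheta_{-3}(1-\vartheta_1)+\vartheta_b$ in type I, and $\omega_2=1$ in type II. Define increasing diffeomorphisms $\alpha_1,\alpha_2$ of $\mathbb R$ by

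$$\alpha_i'=1+(b^2-1)\,\omega_i(\alpha_i),\qquad\alpha_1(0)=1,\qquad\alpha_2(0)=2.$$

Put $\hat\Gamma(t_1,t_2)=\Gamma(\alpha_1(t_1),\alpha_2(t_2))$. Its derivatives of orders $1,\dots,\nu+1$ are bounded by a polynomial in $b$.

For a vector $\xi$ of any dimension, let $\|\xi\|_*^2=\xi_1^2+C_0\sum_{i\ge2}\xi_i^2$.

**Lemma 6.** *The absolute constants $r_0$, $\Lambda$ and $C_0\ge1$ can be chosen so that, for all large $b$ and both types,*

$$\|\xi\|\le(1+C/\sqrt b)\,\|D\hat\Gamma\,\xi\|_*\qquad\text{everywhere, for all }\xi\in\mathbb R^2.$$

*Proof.* Write $u=-y_p$, $v=y_q$, $D=a_pv+a_qu$ and $\tilde k=\sqrt b\,\vartheta_b(p)+S\psi'$. Differentials are related by

$$\delta p=\frac{v\,\delta a-a_q\,\delta y}{D},\qquad\delta q=\frac{u\,\delta a+a_p\,\delta y}{D}.$$

Call $p$ *fast* if $\omega_1(p)=1$, and $q$ *fast* if $\omega_2(q)=1$. We prove two claims:

- $D\ge10^{-3}$.
- The components of $(\delta p,\delta q)$ that are not fast have joint norm at most $(1+C/\sqrt b)\|(\delta a,\delta y)\|_*$.

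These claims suffice. A fast component is at most $Cb\|(\delta a,\delta y)\|_*$ by Lemma 5(a), and it is divided by $\alpha_i'=b^2$. The other components are divided by $\alpha_i'\ge1$.

For large $C_0$, any bound of the form $0.97|\delta a|+C|\delta y|$ is at most $\|(\delta a,\delta y)\|_*$. We choose $C_0$ last.

*Case 1* ($q\le-2$). Here $\theta=\pi/2$, and

$$\begin{aligned}a_p&\ge h'|\rho'|\cos\varphi,\qquad a_q\ge h'|\zeta'|\sin\varphi+\chi\ell,\\ u&=3\cdot10^{-3}e^{3\varphi}|\rho'|\sin^2\varphi+R'+\tilde k\sin\psi,\\ v&=10^{-3}\big[1+|\zeta'|\big(e^{3\varphi}(1+3\sin\varphi\cos\varphi)-1\big)\big]+S'\cos\psi.\end{aligned}$$

Thus $10^{-3}\le v\le1.28$, with $v\le0.28$ for $q\le-5$. Also $u\ge1$ for $p\ge-1$.

The coefficients of $\delta y$ are bounded. Indeed, $a_p/D\le1/v$ and $a_q/D\le1/u$. For $p\le-1$ we have $u\ge10^{-3}$ if $\varphi\ge\pi/4$, and $a_q\le a_p$ otherwise.

It remains to show that $V:=\sqrt{u^2+v^2}/D\le0.97$, which also gives $D\ge10^{-3}$.

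Suppose that $p\ge0$. Then $V\le\sqrt{1+v^2}/a_q$. For $q\ge-5$ we have $a_q\ge\sqrt b$. For $q\le-5$ we have $\rho\le3/2$, $\zeta\ge1/2$ and $V\le1.04/(h'\sin\varphi)$. This is at most $0.97$ for $r\ge r_0$ if $r_0$ is large, and for $r\le r_0$ if $\Lambda$ is large.

Suppose that $p\le0$. Then

$$h'V\le W:=\frac{\sqrt{u^2+v^2}}{v\cos\varphi+u|\zeta'|\sin\varphi}.$$

For $r\ge r_0$ there are three possibilities.

- If $q\ge-5$, then $\varphi$ and $u$ are $O(1/r)$, so $W=1+O(1/r)$.
- If $q\le-5$ and $p\le-2$, then $(v,u)$ is proportional to $(1+3\sin\varphi\cos\varphi,\,3\sin^2\varphi)$. The component of this vector along $(\cos\varphi,\sin\varphi)$ is $\cos\varphi+3\sin\varphi$, and the perpendicular component has size $\sin\varphi$. So $W\le\sqrt{10/9}$.
- If $q\le-5$ and $-2\le p\le0$, then $\varphi=\pi/2-O(1/r)$ and $u\ge(3-O(1/r))v$. So $W\le\sqrt{10/9}+O(1/r)$.

The error terms do not involve $b$ or $h$, and $\sqrt{10/9}/1.1<0.96$. A large $r_0$ therefore gives $V\le0.97$. For $r\le r_0$ we have $W\le3\cdot10^3r_0$, and a large $\Lambda$ gives the same bound.

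*Case 2* ($-2\le q\le1$ in type I, or $-2\le q\le2$ in type II). Here $q$ is fast, $k:=\ell-R\theta'\ge\sqrt b$, and

$$\begin{aligned}\partial_p\Gamma&=R'(\cos\theta,-\sin\theta)+\tilde k(\cos\psi,-\sin\psi)+(h'|\rho'|+\chi'X,\ 0),\\ \partial_q\Gamma&=k(\sin\theta,\cos\theta)+(\sin\psi,\cos\psi)+(-(1-\chi)\ell\sin\theta,\ 10^{-3}).\end{aligned}$$

For $p\ge0$ we have $\chi=1$, and all terms in the expansion of the determinant are nonnegative. So $D\ge R'k+\tilde k\ge\sqrt b$. If also $p\le b+1$, then $D\ge k$ and $\|\partial_q\Gamma\|\le k+2$, which bounds $\delta p$ as required. Larger values of $p$ are fast.

For $p\le-2$ the Jacobian is diagonal, with entries at least $1$.

For $-2\le p\le0$ we have $a_p\ge\Lambda$, $v\ge1+k\cos\theta$, $0\le u\le1$ and $-C\le a_q\le k$, where $C$ is independent of $\Lambda$. For large $\Lambda$ this gives

$$D\ge\Lambda v/2+u\max\{a_q,0\},$$

so $v/D\le2/\Lambda$. If $a_q<0$ or $p\le-1$, then $|a_q|\le C$. Otherwise $u=\sin\theta$ and $D\ge a_q(\cos\theta+\sin\theta)\ge a_q$. In either event $|a_q|/D\le C$.

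*Case 3* (type I, $q\ge1$). Here $\theta=0$. For $p\le b+1$ the Jacobian is diagonal, with entries at least $1$. Let $p\ge b+1$, so that $p$ is fast and $\tilde k\ge\sqrt b$.

If $q\le b+3$, then $S'=1$, and expanding as in Case 2 gives $D\ge\tilde k$. If also $q\le b+1$, then $\|\partial_p\Gamma\|\le\tilde k+1$, which bounds $\delta q$ as required. Larger values of $q$ are fast.

If $q\ge b+3$, then $v\ge1$. For $p\le b+3$ we have $a_p\ge1$, so $D\ge1$. For $p\ge b+3$ we have $u\ge1$ and $\hat p,\hat q\ge1$, so $D\ge M_p+M_q\ge4/9$.

*Case 4* (type II, $q\ge2$). Here $q$ is fast and $\theta=\pi/2$. We have $a_p,a_q,u\ge0$ and $v\ge10^{-3}$, with $u\ge1$ for $p\ge-1$.

For $p\le0$ we have $a_p\ge1.1$, so $v/D\le1/1.1$. Moreover $a_q/D\le1$ if $p\ge-1$, and $a_q\le10^{-2}$ otherwise.

For $p\ge0$ we have $D\ge a_q$. If $q\le7$, then $a_q\ge\sqrt b$ and $v\le2$. If $q\ge7$, then $\hat q\ge\rho$, so $a_q\ge\frac34\cdot10^{-2}$, while $v=10^{-3}$. In both events $v/D\le1/2$ and $a_q/D\le1$. □

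### Chains

For $\delta>0$ let

$$\mathcal N_k=\{z\in\mathbb R^T:\ z_k<\delta,\ \ |z_i|<\delta\text{ for all }i>k\}.$$

A smooth map $G:\mathbb R^T\to\mathbb R^T$ is a *chain of length $B$* if there are $\delta>0$ and numbers $\lambda_1>0,\lambda_2,\dots,\lambda_T$ with two properties. First, $G_1=\lambda_1z_1$ on $\mathcal N_1$. Second, for every $k$ and every $z\in\mathcal N_k$,

$$G_1(z)\le B,\qquad G_i(z)=G_i(z_1,\dots,z_k,0,\dots,0)\ \ (i\le k),\qquad G_i(z)=\lambda_iz_i\ \ (i>k).\tag{4}$$

Let $G'$ be a chain of length $B$ on $\mathbb R^{T'}$. Let $w>0$ be such that $b=B/w+2$ is large. In a *coupling of type I*, $G''$ is a second chain of length $B$. In a *coupling of type II*, $G''$ is the identity on $\mathbb R$. Primes on $G$, $z$ and $T$ label the two inputs and are not derivatives. Set

$$p=\alpha_1(G_1'(z')/w),\qquad q=\alpha_2(G_1''(z'')/w),$$

$$G(z',z'')=\big(w(a+r_1),\ G_2',\dots,G_{T'}',\ w(y-y_0),\ G_2'',\dots,G_{T''}''\big),\tag{5}$$

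where $(a,y)=\Gamma(p,q)$.

Finally, translate $z_1''$ so that $q=0$ at $z''=0$, and then translate $z_1'$ so that $G_1(0)=0$. Both translations move the origin to a negative value of the old coordinate. The second one corresponds to $\rho=r_0+2$.

**Lemma 7.** *The coupled map $G$ is a chain of length $w(E+r_1)$.*

*Proof.* Take $\delta$ small and $z\in\mathcal N_k$.

If $k\le T'$, then in the old coordinates $z'$ lies in the set $\mathcal N_k$ of $G'$, and $z''$ lies in the set $\mathcal N_1$ of $G''$. So $p\le b$, and $q$ is a linear function of $z_1''$ with $|q|<1$. Lemma 5(c) and (e) give (4).

If $k>T'$, then $z''$ lies in the set $\mathcal N_{k-T'}$ of $G''$. So $q$ depends only on the first $k$ variables, and $q\le b$ in type I, while $q<1$ in type II. The two outputs of $\Gamma$ have indices at most $k$. Lemma 5(e) again gives (4).

On $\mathcal N_1$ we have $G_1=w(r_1-1.1\rho)$, with $\rho=3/2-p$ and $p$ affine and increasing in $z_1$. □

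Write $[u](z)=\max_{2\le i\le\nu+1}\|D^iu(z)\|$.

**Lemma 8.** *There is $j_0=j_0(\nu)$ such that for every $j\ge j_0$ there is a chain $G$ on $\mathbb R^T$, with $T=2^{j-j_0+1}-1$ and length at most $2^{j+1}$, satisfying*

$$\|\xi\|\le2\|DG(z)\xi\|_*,\qquad[G](z)\le1\qquad\text{for all }z,\xi.$$

*Proof.* Put

$$w_j=2^j/j^4,\qquad K_j=1.12^{2j},\qquad\Pi_j=\prod_{i=j_0}^{j-1}(1+C_2/i^2).$$

We construct chains of length $B_j$ with the following properties.

(i) $2^j\le B_j\le2^j\Pi_j$, $\ \|\xi\|\le\Pi_j\|DG\,\xi\|_*$, and $[G]\le\sum_{i=j_0}^{j-1}0.9^i$.

(ii) $\|\nabla G_1\|\le1.3^j$ everywhere.

(iii) In the *start zone* $\{G_1\le0\}$, $\ \|\nabla G_1\|\le K_j$ and $[G_1]\le C_1K_j^2/(w_j+|G_1|)$.

(iv) In the *end zone* $\{G_1\ge B_j\}$, $\ \|\nabla G_1\|\le1.27^j$ and $[G_1]\le0.85^j$.

The constants $C_1,C_2$ are fixed first. Then $j_0$ is taken so large that $\Pi_j\le2$, the sum in (i) is at most $1$, and the estimates below hold. The symbol $O^*$ hides factors that are polynomial in $j$ and independent of $j_0$.

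For $j=j_0$ take the identity on $\mathbb R$, with $B_{j_0}=2^{j_0}$. To pass from $j$ to $j+1$, couple two copies of the current chain by type I, and then apply a coupling of type II to the result. Use $w=w_j$ both times, so that $j^4\le b\le6j^4$. The dimension changes from $T$ to $2T+1$.

*Length and inverse.* By Lemmas 5(e) and 7,

$$2B_j\le B_{j+1}\le2B_j+C2^j/j^2.$$

By (5) and Lemma 6, each coupling multiplies the constant in the inverse estimate by at most $1+C/j^2$. This proves the first two parts of (i), for a suitable $C_2$.

*The chain rule.* For $2\le i\le\nu+1$ and a unit vector $\xi=(\xi',\xi'')$, the $i$th derivative of $w\hat\Gamma(G_1'/w,G_1''/w)$ in the direction $\xi$ is

$$\partial_1\hat\Gamma\cdot D^iG_1'[\xi']+\partial_2\hat\Gamma\cdot D^iG_1''[\xi'']+\mathrm{Rem}.\tag{6}$$

Each term of Rem contains a derivative of $\hat\Gamma$ of order at least two. Suppose that these derivatives are bounded by $N$, and that the derivatives of the inputs which they multiply are bounded by $K\le w$. Then

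$$\|\mathrm{Rem}\|\le CNK^2/w.\tag{7}$$

With $K=O^*(1.3^j)$, this is $O^*(0.85^j)$.

*The start zone.* Suppose that the inputs satisfy (iii) with $K$ in place of $K_j$. Here $K=K_j$ in the first coupling and $K=1.12K_j$ in the second. In type II the function $q$ is affine, with $w\|\nabla q\|=b^2\le K$.

Where $G_1\le0$, Lemma 5(d) applies. The first input then matters only if $p<1$, and in that case

$$G_1'<0,\qquad\alpha_1'=1,\qquad w\rho\le w+|G_1'|.$$

In type I the second input matters only if $q<-4$, and in that case

$$G_1''<0,\qquad\alpha_2'=1,\qquad w\zeta\le|G_1''|.$$

The two inputs depend on disjoint variables, and $\|\xi'\|^i+\|\xi''\|^i\le1$. Applying the chain rule to $a(p,q)$ as in (6) and (7), with $N=C/r$, we obtain

$$\|\nabla G_1\|\le1.12K,\qquad[G_1]\le\frac{(1.11C_1+C)K^2}{wr}.$$

Also $2w+|G_1|\le w|a|\le1.1wr$. Since $1.1\cdot1.11<1.12^2$, a large $C_1$ gives

$$[G_1]\le\frac{C_1(1.12K)^2}{2w+|G_1|}.$$

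As $w_{j+1}\le2w_j$, the two couplings together give (iii) for $j+1$.

*The end zone.* After the coupling of type I, Lemma 5(e) shows that both inputs are in their end zones whenever the output is. So in that zone

$$\|\nabla G_1\|=O^*(1.27^j),\qquad[G_1]=O^*(0.85^j).\tag{8}$$

After the coupling of type II, Lemma 5(e) shows that in the end zone the output depends on $G_1'$ only where $G_1'<0$. Thus only the start zone bounds enter, and

$$\|\nabla G_1\|=O^*(K_j),\qquad[G_1]=O^*(K_j^2/w_j).$$

Since $K_j=1.2544^j$ and $1.2544^2/2<0.79$, this proves (iv) for $j+1$. The purpose of the second coupling is to remove the polynomial factors in (8).

*The global bounds.* Call the first input *rigid* if $1\le p\le b$. Call the second input *rigid* if the type is I and $2\le q\le b$. An input that is not rigid is in its start zone, is in its end zone, or is the identity. It therefore satisfies the bounds (8).

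For a rigid input $\alpha_i'=1$, and by Lemma 5(b) the corresponding column of $D\hat\Gamma$ is a unit vector. If both inputs are rigid, then $D\hat\Gamma=I$. Hence (5)–(7) give

$$\|D^iG[\xi]\|\le\big(\|D^iG'[\xi']\|^2+\|D^iG''[\xi'']\|^2\big)^{1/2}+O^*(0.85^j).$$

So each coupling adds only $O^*(0.85^j)$ to the bound on $[G]$. In the same way, it adds only $O^*(1.27^j)$ to the bound on $\|\nabla G_1\|$. This proves (ii) and the last part of (i). □

### The lower bound

We use the Hadamard–Lévy theorem [16, Section 5.3]: if $c:\mathbb R^m\to\mathbb R^m$ is $C^1$ and $\|c'(x)^{-1}\|\le1/\gamma$ for all $x$, then $c$ is a diffeomorphism. Its inverse is then $1/\gamma$-Lipschitz.

**Theorem 9.** *For each $\nu\ge1$ there are constants $\delta_\nu>0$ and $\kappa_\nu\ge2$ with the following property. Let $\beta,\gamma,L$ satisfy $\kappa\ge\kappa_\nu$, and let $P\ge1$. Let $m$ be sufficiently large in terms of $\nu,\kappa,P$, and let $n\ge m$. In particular, $n=m$ is allowed.*

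*Consider any randomized algorithm that performs at most $\delta_\nu\kappa$ rounds of at most $P$ evaluations each. Then there is a $C^\infty$ map $c:\mathbb R^n\to\mathbb R^m$ satisfying (A1)–(A3), with $\|c(0)\|=\beta$, for which, with probability at least $0.9$, every evaluated point has $\|c(x)\|>\beta/2$.*

*Proof.* Rescaling $x$ and $c$ preserves $\kappa$. So we may assume that $L=2$ and $\gamma=1/(4\sqrt{C_0})$.

Let $j$ be the largest integer with $\beta>2^{j+3}$, and take the chain $G$ of Lemma 8. Its length satisfies $B<\beta/4$, and its dimension satisfies $T\ge\delta_\nu\kappa$ for a suitable $\delta_\nu$. The singular values of $DG$ are at least $2\gamma$. So are the numbers $|\lambda_i|$, because $DG(0)$ is diagonal with entries $\lambda_i$.

*Homogenization.* We claim that $(z,s)\mapsto sG(z/s)$ has bounded derivatives of every order $\ge1$ on $\mathbb R^T\times[1,\infty)$. This property is preserved by sums and compositions. It holds for functions of one variable that are affine near $\pm\infty$. It also holds for products $u_1(p)u_2(q)$ whose factors are constant near $\pm\infty$.

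The remaining ingredients of (3) are $r$, $\zeta(e^{3\varphi}-1)$ and the two fractions in $M$. After homogenization, each is a smooth homogeneous function of degree one on a closed orthant with the origin removed. It is evaluated only at distance at least $1$ from the origin. This proves the claim.

*The instance.* Write $x=(x_1,\dots,x_T)\in(\mathbb R^d)^T$. Choose independent uniformly distributed unit vectors $o_1,\dots,o_T\in\mathbb R^d$. Put

$$z_i=\langle o_i,x_i\rangle,\qquad s=\sqrt{1+\|x\|^2/\varrho^2}.$$

Define $c$ block by block:

$$c_i(x)=\lambda_ix_i+\big(sG_i(z/s)-\lambda_iz_i-\beta\,\mathbf 1_{i=1}\big)\,o_i.\tag{9}$$

Then $\|c(0)\|=\beta$.

With $s\ge1$ held fixed, this map is, up to a constant, the orthogonal sum of $z\mapsto sG(z/s)$ and a diagonal linear map. Its singular values are at least $2\gamma$, and its derivative of order $\nu+1$ has norm at most $1$. By the claim, the variation of $s$ changes these derivatives by $O(1/\varrho)$, uniformly in $d$. Choose $\varrho\ge2\beta/\gamma$ so large that (A2) and (A3) hold.

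Suppose that $\|c(x)\|\le\beta/2$. The Hadamard–Lévy theorem gives $\|x\|\le2\beta/\gamma$, so $s\le2$. If $z_T/s<\delta$, then (4) gives

$$\langle o_1,c_1(x)\rangle\le2B-\beta<-\beta/2,$$

a contradiction. Therefore

$$z_T/s<\delta\quad\Longrightarrow\quad\|c(x)\|>\beta/2.\tag{10}$$

*The information available.* Define $c^{(k)}$ from (9) by replacing $z_{k+1},\dots,z_T$ with zero. Its blocks with $i>k$ are taken to be $\lambda_ix_i$. This map depends only on $o_1,\dots,o_k$. By (4), the maps $c$ and $c^{(k)}$ agree near every point at which

$$|z_i|/s<\delta\qquad\text{for all }i\ge k.\tag{11}$$

Consider the auxiliary run in which round $k$ is answered using $c^{(k)}$. Its queries in round $k$ are independent of $o_k,\dots,o_T$. Since $\|x\|/s\le\varrho$, Chebyshev's inequality shows that a given query violates (11) for a given $i\ge k$ with probability at most $\varrho^2/(d\delta^2)$.

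Take $d\ge10PT^2\varrho^2/\delta^2$. With probability at least $0.9$, condition (11) then holds for all queries in the first $T$ rounds. On this event the auxiliary run coincides with the true run, and (10) applies to every query. Averaging over the vectors $o_i$ gives one fixed instance with the stated property.

For larger $m$, append equations $x_l=0$ in new variables. For $n>m$, append variables on which $c$ does not depend. □

Theorems 3, 4 and 9 give the exact order of the complexity.

**Corollary 10.** *Fix $\nu$ and let $\kappa\ge\kappa_\nu$. For square systems of sufficiently high dimension satisfying (A1)–(A3), the worst-case number of evaluations needed to reach $\|c(x)\|\le\varepsilon_*$ is*

$$\Theta\big(\beta L^{1/\nu}\gamma^{-1-1/\nu}\big).$$

*This holds for deterministic algorithms and for randomized algorithms with success probability $2/3$. The constants depend only on $\nu$. For $\nu=1$, Algorithm 1 with fixed parameters and $\gamma/L\le\Delta_0\le\beta/\gamma$ attains this order.*

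The same obstacle appears in problem (1) from a feasible start. Let $Z$ be the orthogonal projector onto the null space of the constraint Jacobian. We use the stationarity measure of [1], which is the sum of $\|Z\nabla f\|$ and the norm of the constraints.

**Corollary 11.** *Let $\nu=\gamma=L=1$, let $\kappa\ge\kappa_1$, and let $m$ be sufficiently large. Consider any algorithm that makes at most $\delta_1\kappa-1$ evaluations. There is an instance of (1) with $n=m+1$ that satisfies (A2) and (A3) and has the following properties.*

- *The objective is a convex quadratic, and the starting point is feasible.*
- *There is a single stationary point. It is joined to the starting point by a feasible arc of length between $\kappa$ and $\sqrt2\kappa$.*
- *With probability at least $0.9$, the stationarity measure exceeds $\kappa/3$ at every evaluated point.*

*Proof.* For a square map $c$ as in Theorem 9, with $\beta=\kappa$, consider

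$$\min\ \tfrac12(t-\kappa)^2\quad\text{s.t.}\quad\hat c(x,t):=c(x)-(1-t/\kappa)\,c(0)=0.$$

Assumptions (A2) and (A3) are inherited. The feasible set is the graph of a $1$-Lipschitz function $t\mapsto x(t)$ through the origin. The only stationary point has $t=\kappa$.

At any point, the null space of the Jacobian of $\hat c$ is spanned by a vector $(\xi,1)$ with $\|\xi\|\le1$. Hence

$$\|Z\nabla f\|+\|\hat c\|\ge\frac{|t-\kappa|+\|\hat c\|}{\sqrt2}\ge\frac{\|c(x)\|}{\sqrt2}.$$

An algorithm for this problem can be simulated from evaluations of $c$, with one extra evaluation at $0$. Theorem 9 now applies. □

## 5. Conclusion

We have determined, up to constant factors, the evaluation complexity of regular square systems in high dimension, for every fixed order of smoothness. With a Lipschitz Jacobian it is $\Theta(\beta L/\gamma^2)$. Damped Newton steps attain this order, with the averaged acceptance rule of [1] or without it. There are globally regular curved valleys on which every algorithm needs a number of evaluations proportional to their length.

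These are worst-case statements, and they do not contradict the practical gains reported for nonmonotone methods. Our constants are far from sharp. The dimension and the norm of the Jacobian of the hard instances both grow with $\kappa$, so the lower bound does not cover classes in which either is held fixed.

## References

[1] Z. Yu and J. Yu, "A nonmonotone trust region algorithm based on the average of the successive penalty function values for nonlinear optimization," *ISRN Operations Research*, vol. 2013, Article ID 495378, 2013.

[2] L. Grippo, F. Lampariello, and S. Lucidi, "A nonmonotone line search technique for Newton's method," *SIAM Journal on Numerical Analysis*, vol. 23, pp. 707–716, 1986.

[3] Ph. L. Toint, "Non-monotone trust-region algorithms for nonlinear optimization subject to convex constraints," *Mathematical Programming*, vol. 77, pp. 69–94, 1997.

[4] H. Zhang and W. W. Hager, "A nonmonotone line search technique and its application to unconstrained optimization," *SIAM Journal on Optimization*, vol. 14, pp. 1043–1056, 2004.

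[5] A. Vardi, "A trust region algorithm for equality constrained minimization: convergence properties and implementation," *SIAM Journal on Numerical Analysis*, vol. 22, pp. 575–591, 1985.

[6] Yu. Nesterov, "Modified Gauss–Newton scheme with worst case guarantees for global performance," *Optimization Methods and Software*, vol. 22, pp. 469–483, 2007.

[7] B. Polyak and A. Tremba, "Solving underdetermined nonlinear equations by Newton-like method," arXiv:1703.07810, 2017.

[8] N. Yudin and A. Gasnikov, "Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems," arXiv:2612.00355, 2026.

[9] C. Cartis, N. I. M. Gould, and Ph. L. Toint, "Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization," arXiv:1709.07180, 2017.

[10] Y. Arjevani, O. Shamir, and R. Shiff, "Oracle complexity of second-order methods for smooth convex optimization," *Mathematical Programming*, vol. 178, pp. 327–360, 2019.

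[11] H. Zhang, W. Wu, C. Zhang, C. Fang, H. Li, and Z. Lin, "Matching higher-order oracle complexity for smooth monotone variational inequalities," arXiv:2609.13462, 2026.

[12] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[13] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," *Journal of Complexity*, vol. 5, pp. 379–416, 1989.

[14] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Advances in Neural Information Processing Systems 29*, 2016.

[15] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, pp. 71–120, 2020.

[16] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.
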